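\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\DD}{\overline{D}}
\newcommand{\WW}{\mathcal{W}_2}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Near-Optimal Differentially Private Samplers:\\ The Gradient Complexity of Two-Sided R\'enyi Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate sampler for the exponential mechanism inherits its R\'enyi differential privacy if it is close to the target $\exp(-f)$ in R\'enyi divergence in both directions. For $1$-strongly convex, $L$-smooth $f$ on $\R^d$, Ganesh and Talwar reached error $\eps$ at order $\alpha$ with $\tilde O(\alpha^2L^4d/\eps^2)$ gradient evaluations. We reach the same guarantee with $\alpha L\cdot(\alpha Ld/\eps)^{o(1)}$ evaluations, and we replace strong convexity by a log-Sobolev inequality. Earlier samplers with subpolynomial dependence on $d$ were analyzed in total variation, which gives no R\'enyi bound. We also show that, for $\alpha\ge200$, every sampler with a fixed budget of gradient evaluations needs $\Omega(\alpha L)$ of them under a log-Sobolev inequality and $\Omega(\alpha)$ under strong convexity. This holds in every dimension and for every finite error. Under a log-Sobolev inequality, the complexity is therefore determined in all four parameters up to a subpolynomial factor.
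\end{abstract}

\section{Introduction}

The exponential mechanism~\cite{MT07} releases a sample from a density $R\propto e^{-f}$, where $f$ depends on the data. It underlies private Bayesian inference~\cite{MASN16} and private convex optimization~\cite{GLL22}, among much else. On $\R^d$ one usually samples from an approximation $P$ of $R$, so it is the privacy of $P$ that has to be proved.

Ganesh and Talwar~\cite{GT20} gave a guarantee suited to this purpose. Suppose $f$ is $1$-strongly convex and $L$-smooth with minimum at $0$. They showed that $\tilde O(\alpha^2L^4d/\eps^2)$ steps of discretized Langevin dynamics give
\begin{equation}\label{eq:goal}
D_\alpha(P\|R)\le\eps\qquad\text{and}\qquad D_\alpha(R\|P)\le\eps .
\end{equation}
Later work obtained the first inequality much faster, but still at a cost polynomial in $d$ \cite{CELSZ22,AC24,CCRZ26}. In total variation the situation changed recently. OpenAI~\cite{OAI26} showed that $d^{o(1)}$ queries suffice for well-conditioned targets, and Guo et al.~\cite{GYHLTC26} extended this to targets with a log-Sobolev inequality.

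This raises two questions. Is a subpolynomial dependence on $d$ compatible with \eqref{eq:goal}? And what is the right dependence on the order $\alpha$, which is large when the privacy requirement is strict? We answer both. Under a log-Sobolev inequality, the number of gradient evaluations needed for \eqref{eq:goal} is $\alpha L$, up to a subpolynomial factor.

\subsection{On Two-Sided Guarantees and Fixed Budgets}

Let $R,R'$ be the targets on adjacent databases and $P,P'$ their approximations. Privacy is proved along the path $P,R,R',P'$, whose first and last links use opposite directions of \eqref{eq:goal}. For instance, suppose $\alpha\ge2$ and \eqref{eq:goal} holds at order $4\alpha$ on both databases. Then Fact~\ref{fact:renyi} gives
\[
D_\alpha(P\|P')\le\tfrac76D_{4\alpha}(R\|R')+\tfrac52\eps .
\]
Accuracy in total variation or Wasserstein distance implies neither direction. An arbitrarily light atom in $P$ makes the first divergence infinite, and deleting an arbitrarily remote tail does the same to the second.

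Like the algorithm of~\cite{GT20}, ours uses only gradients and performs a number of operations that is fixed in advance. The latter property matters for privacy, since a data-dependent running time can leak information~\cite{AR23}. Our lower bound concerns this same model.

\subsection{Other Related Work}

The closest earlier result is that of Guo et al.~\cite{GYHLTC26}. They run the proximal sampler~\cite{LST21,CCSW22} with the local routine of~\cite{OAI26}. From a stationary point, they reach total variation error $\eps$ with $L(d+L+1/\eps)^{o(1)}$ gradients. Zou and Wang~\cite{ZW26} show that the complexity in total variation is $\exp((\log d)^{1/2+o(1)})$ for fixed $L$ and $\eps$. In particular, the subpolynomial factor in our bound cannot be made polylogarithmic. Zhou and Suzuki~\cite{ZS26} prove an $\Omega(L)$ lower bound in total variation under a log-Sobolev inequality when $d\gtrsim\log^2L$. They also survey recent high-accuracy samplers whose costs scale as $d^{1/4}$ and $d^{1/5}$. Gaussian smoothing is combined with Picard iteration in~\cite{CCLZ26}. We know of no earlier R\'enyi guarantee at cost $d^{o(1)}$ for these classes, in either direction, and of no earlier query lower bound that grows with $\alpha$.

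\subsection{Results and Techniques}

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
& $f$ is $L$-smooth and & Guarantee & Gradients\\
\hline
\cite{GT20} & strongly convex & two-sided R\'enyi & $\tilde O(\alpha^2L^4d/\eps^2)$\\
\cite{CELSZ22} & log-Sobolev & $D_\alpha(P\|R)$ & $\tilde O_\alpha(L^2d/\eps)$\\
\cite{CCRZ26} & strongly convex & $D_\alpha(P\|R)$ & $\tilde O_\alpha(L^{2/3}d^{1/3})$, expected\\
\cite{GYHLTC26} & log-Sobolev & total variation & $L(Ld/\eps)^{o(1)}$\\
\hline
Thm~\ref{thm:main} & log-Sobolev & two-sided R\'enyi & $\alpha L(\alpha Ld/\eps)^{o(1)}$\\
Thm~\ref{thm:lower} & log-Sobolev & two-sided R\'enyi & $\Omega(\alpha L)$\\
Thm~\ref{thm:lower} & strongly convex & two-sided R\'enyi & $\Omega(\alpha)$\\
\hline
\end{tabular}
\caption{Bounds when $\nabla f(0)=0$ and the convexity or log-Sobolev constant is $1$. The notation $\tilde O_\alpha$ hides the dependence on $\alpha$.}
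\label{fig:results}
\end{figure}

We say that $R$ has \emph{log-Sobolev constant} $c$ if $\Ent_R(\phi^2)\le2c\,\ex_R\norm{\nabla\phi}^2$ for all smooth $\phi$. This holds with $c=1$ when $f$ is $1$-strongly convex. We call $f$ \emph{$L$-smooth} if it is $C^2$ with $\norm{\nabla^2f}\le L$. Our main result is the following; Figure~\ref{fig:results} compares it with earlier work.

\begin{theorem}\label{thm:main}
For every $\nu\in(0,1]$ there is a constant $C_\nu$ such that the following holds. Given $\alpha,L,d\ge1$, $\Gamma\ge0$ and $\eps\in(0,1]$, there is an algorithm that performs a fixed sequence of at most
\[
C_\nu\,\alpha L\left(\frac{\alpha L(d+\Gamma)}{\eps}\right)^{\nu}
\]
gradient evaluations, Gaussian draws and vector operations. Suppose $f$ is $L$-smooth, $\norm{\nabla f(0)}^2\le L\Gamma$, and $R\propto e^{-f}$ has log-Sobolev constant $1$. Then the law $P$ of the output satisfies $D_\alpha(P\|R),D_\alpha(R\|P)\le\eps$.
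\end{theorem}

The setting of~\cite[Theorem 1]{GT20} is a special case with $\Gamma=0$. The exponents of $(\alpha,L,d,1/\eps)$ fall from $(2,4,1,2)$ to within $\nu$ of $(1,1,0,0)$. For the class in Theorem~\ref{thm:main} they can fall no further.

\begin{theorem}\label{thm:lower}
Let $\alpha\ge200$, $L\ge2$, $d\ge1$ and $\eps<\infty$. Consider an adaptive randomized algorithm that accesses $f$ through at most $N\ge1$ gradient evaluations on every run. Suppose it satisfies \eqref{eq:goal} for every $L$-smooth $f$ with global minimum at $0$ and log-Sobolev constant $1$. Then $N\ge\alpha L/640$. If \eqref{eq:goal} is required only for those $f$ that are also $1$-strongly convex, then $N\ge\alpha/320$.
\end{theorem}

The upper bound has two parts. The first builds a \emph{simulator}: a short program whose output is very close, in Wasserstein distance, to a gradient of the Gaussian-smoothed target plus Gaussian noise. The strategy for this part is due to~\cite{OAI26}; see the accounts in~\cite{GYHLTC26,ZW26}. It consists of recursive noisy estimates of conditional means, high-order interpolation along flows that preserve a Gaussian, tensor bounds for those flows, and absorption of one call's noise into the input of another. We claim no novelty for this strategy. We give a self-contained version because we need the simulator to be a Lipschitz function of its Gaussian randomness, with a dimension-free constant.

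The second part uses that property to control events of arbitrarily small probability. Suppose an $\ell$-Lipschitz function of a Gaussian is close to a Gaussian in Wasserstein distance. We show that adding noise of variance $O(\alpha\ell^2)$ makes the two close in R\'enyi divergence of order $\alpha$, in both directions (Lemma~\ref{lem:upgrade}). A proximal step of size about $1/(\alpha L)$ contains this much noise already. Forward and reverse hypercontractivity then show that about $\alpha L$ such steps suffice.

For the lower bound, we hide bumps in the gradient at distance $T$ from the origin. With a probability that does not depend on $T$, an algorithm with $N$ queries misses bumps that raise $f$ by about $LT^2/N$. A two-sided guarantee tolerates an error of only about $T^2/\alpha$ there.

Section~\ref{sec:prelim} collects preliminaries. Sections~\ref{sec:local}, \ref{sec:remove} and~\ref{sec:renyi} prove Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Some derivative bounds are postponed to Section~\ref{sec:deriv}. Section~\ref{sec:discussion} discusses limitations and open questions.

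\section{Preliminaries}\label{sec:prelim}

\subsection{Smoothed Gradients and Basic Assumptions}

Except in Section~\ref{sec:lower}, we replace $f$ by $f(\cdot/\sqrt L)$ and normalize so that $R=e^{-f}$. Thus $f$ is $1$-smooth, $\norm{\nabla f(0)}^2\le\Gamma$, and $R$ has log-Sobolev constant $L$. Write $\gamma$ for the standard Gaussian in any dimension and $\WW$ for the quadratic Wasserstein distance. Inside distances and divergences we identify random vectors with their laws. A Gaussian of \emph{variance} $v$ has covariance $vI$. Put
\[
R_t=R*N(0,tI)=e^{-f_t},\qquad g_t=\nabla f_t,\qquad b(y)=\sqrt d+\norm{\nabla f(y)} .
\]
The function $b$ is $1$-Lipschitz. We refer to~\cite{BGL14} for standard properties of log-Sobolev and Poincar\'e inequalities.

\begin{lemma}\label{lem:basic}
For $0\le t\le1/2$:
\begin{enumerate}
\item[(a)] $g_t$ is $2$-Lipschitz, $\norm{g_t-\nabla f}\le3\sqrt t\,b$, and $\norm{g_t}\le2b$;
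\item[(b)] $\ex_{R_t}e^{b^2/12}\le e^d$;
\item[(c)] $e^{-td/2}\le R_t/R\le e^{tb^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $t>0$, let $X$ have density proportional to $e^{-f(x)-\norm{x-y}^2/2t}$. By strong log-concavity its Poincar\'e constant is at most $2t$. We have $g_t(y)=\ex\nabla f(X)=(y-\ex X)/t$. Also $\nabla g_t(y)=\operatorname{Cov}(\nabla f(X),X)/t$, which has norm at most $2$. Finally,
\[
\norm{g_t(y)-\nabla f(y)}\le\ex\norm{X-y}\le t\norm{g_t(y)}+\sqrt{2td}.
\]
So the left side is at most $2t\norm{\nabla f(y)}+2\sqrt{2td}$, which gives both remaining bounds.

(b) Integrating $e^{-f(x-v)}\ge e^{-f(x)+\langle v,\nabla f(x)\rangle-\norm v^2/2}$ over $x$ gives $\ex_Re^{\langle v,\nabla f\rangle}\le e^{\norm v^2/2}$. Averaging over $v\sim N(0,I/2)$ gives $\ex_Re^{\norm{\nabla f}^2/4}\le2^{d/2}$. Since $b(X+\sqrt tZ)^2\le3(d+\norm{\nabla f(X)}^2+\norm Z^2)$, the expectation in (b) is at most $e^{d/4}2^d\le e^d$.

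(c) We have $R_t(x)/R(x)=\ex e^{f(x)-f(x+\sqrt tZ)}$ for $Z\sim\gamma$. Jensen's inequality gives the lower bound. Smoothness gives the upper bound $(1-t)^{-d/2}e^{t\norm{\nabla f(x)}^2/(2-2t)}\le e^{tb(x)^2}$.
\end{proof}

\begin{fact}[Gaussian Concentration~\cite{BG99,AMS94}]\label{fact:conc}
Let $\mathcal Q\psi(x)=\inf_{x'}\{\psi(x')+\frac12\norm{x-x'}^2\}$.
(a) For bounded continuous $\psi$ we have $\ex_\gamma e^{\mathcal Q\psi}\le e^{\ex_\gamma\psi}$.
(b) If $w$ is $\lambda$-Lipschitz, $\beta\ge0$ and $\beta\lambda^2\le1/4$, then $\ex_\gamma e^{\beta w^2}\le e^{2\beta\ex_\gamma w^2}$.
\end{fact}

The next fact follows from Taylor's formula with integral remainder.

\begin{fact}[Interpolation]\label{fact:interp}
The Lagrange polynomials $l_0,\dots,l_k$ for the nodes $jU/k$ satisfy $|l_j|\le C_k$ and $|l_j'|\le C_k/U$ on $[0,U]$. Suppose the $(k+1)$st derivative of a smooth random path has $L^2$ norm at most $D$ on $[0,U]$. Then its interpolant has $L^2$ error at most $C_kDU^{k+1}$, and the derivative of the interpolant has $L^2$ error at most $C_kDU^k$.
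\end{fact}

\paragraph{Parameters.} Fix $\nu$, and set
\begin{gather*}
a=\nu/3,\qquad M_1=\lceil16/a\rceil,\qquad M_2=\lceil128M_1/a\rceil,\\
n=\max\{n_0,\ \alpha L(d+\Gamma)/\eps\},\qquad\zeta=n^{-a/(16M_1)},\qquad\eta=n^{-a/(3M_1M_2)} .
\end{gather*}
Then $d\le n$ and
\begin{equation}\label{eq:params}
n^{-a/4}=\zeta^{4M_1}\le\zeta\le\eta^8,\qquad\zeta^{M_2/2}\le n^{-4}.
\end{equation}
Constants $C$ and $O(\cdot)$ depend only on $\nu$, and on auxiliary orders $k,K$ that are eventually fixed in terms of $\nu$. The threshold $n_0=n_0(\nu)$ is chosen last. So any fixed positive power of $n$ exceeds $C\ln n$.

\subsection{R\'enyi Divergence}

For positive densities $P,Q$ with ratio $\rho=P/Q$, let $D_q(P\|Q)=\frac1{q-1}\ln\ex_Q\rho^q$, with limits taken at $q=1,\infty$. Put
\[
\DD_q(P,Q)=\max\{D_q(P\|Q),D_q(Q\|P)\}.
\]
We write $\norm\rho_p=(\ex_Q\rho^p)^{1/p}$ for all real $p$, with the geometric mean at $p=0$. This is nondecreasing in $p$, and for $q>1$,
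\begin{equation}\label{eq:norms}
D_q(P\|Q)=\tfrac q{q-1}\ln\norm\rho_q,\qquad D_q(Q\|P)=-\ln\norm\rho_{1-q}.
\end{equation}

\begin{fact}[\cite{vEH14,Mir17}]\label{fact:renyi}
$D_q$ is nondecreasing in $q$ and does not increase under post-processing. For $q>1$ and every event $A$, we have $P(A)\le(e^{D_q(P\|Q)}Q(A))^{1-1/q}$. Moreover,
\[
D_q(P\|R)\le\tfrac{q-1/2}{q-1}D_{2q}(P\|Q)+D_{2q}(Q\|R).
\]
\end{fact}

The case $p>1$ of the next lemma is hypercontractivity under simultaneous heat flow, studied by Kook and Vempala~\cite{KV25}. The case $p<1$ is its reverse form, in the sense of~\cite{Bor82,MOS13}.

\begin{lemma}\label{lem:hyper}
Let $Q$ have log-Sobolev constant $c$. Let $\rho_u$ be the ratio of $P*N(0,uI)$ to $Q_u=Q*N(0,uI)$, and let $p_u=1+(p-1)(1+u/c)$. Then $\norm{\rho_u}_{p_u}\le\norm{\rho_0}_p$ if $p>1$, and $\norm{\rho_u}_{p_u}\ge\norm{\rho_0}_p$ if $p<1$.
\end{lemma}
\begin{proof}
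The map $\rho_0\mapsto\rho_u$ is a conditional expectation. By truncation and approximation we may take $\rho_0$ to be smooth and bounded between positive constants. For fixed $p$, the heat equation and integration by parts give $\partial_u\ex_{Q_u}\rho_u^p=-\frac{p(p-1)}2\ex_{Q_u}\rho_u^{p-2}\norm{\nabla\rho_u}^2$, as in~\cite{CCSW22}. Since $\partial_up_u=(p_u-1)/(c+u)$, whenever $p_u\ne0$ we get
\[
\partial_u\ln\norm{\rho_u}_{p_u}=\frac{p_u-1}{\ex\rho_u^{p_u}}\left[\frac{\Ent(\rho_u^{p_u})}{p_u^2(c+u)}-\frac12\ex\,\rho_u^{p_u-2}\norm{\nabla\rho_u}^2\right].
\]
The bracket is nonpositive because $Q_u$ has log-Sobolev constant $c+u$. The norm is continuous across $p_u=0$.
\end{proof}

\section{Local Dynamics with Smoothed Gradients}\label{sec:local}

In this section we suppose that the smoothed gradients $g_t$ can be evaluated exactly. Our aim is to express a noisy value of $g_t$ as one smoothed gradient at a smaller scale, plus terms with small coefficients.

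Fix $y\in\R^d$ and $t\in[n^{-8},n^{-a}]$, and let $t'=(1-\eta^2)t$. For $0\le r\le\eta$ put
\[
F_u(x)=f_{ut}(y+\sqrt tx),\qquad m_r(w)=\nabla F_{1-r^2}(rw)=\sqrt t\,g_{(1-r^2)t}(y+r\sqrt tw).
\]
The map $m_r$ is $t$-Lipschitz. Let $\mu_r(w)=\gamma(w)\exp(F_1(0)-F_{1-r^2}(rw))$. If $(X_u)$ is a Brownian motion started from $R$, then $\mu_r$ is the law of $(X_{(1-r^2)t}-y)/(r\sqrt t)$ given $X_t=y$.

The heat equation reads $\partial_uF_u=\frac12(\Delta F_u-\norm{\nabla F_u}^2)$, and it gives $\partial_r\mu_r=\operatorname{div}(\mu_rm_r)$. Hence the flow
\[
\partial_rT_r=-m_r(T_r),\qquad T_0=\mathrm{id},
\]
carries $\gamma$ to $\mu_r$. By Gr\"onwall's inequality, $T_r-\mathrm{id}$ is $O(t)$-Lipschitz. Let $J_r$ be the Jacobian of $T_r$, and let $\Phi_r=m_r\circ T_r$. Note that $\Phi_0$ is the constant $\sqrt t\,g_t(y)$.

The Hamiltonian flow $\dot W=Z$, $\dot Z=-W-rm_r(W)$ preserves $\mu_r\otimes\gamma$. In the coordinates $\omega=(G,Z)$ with $W=T_r(G)$, its vector field is
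\[
A_r(G,Z)=\bigl(J_r(G)^{-1}Z,\ -T_r(G)-r\Phi_r(G)\bigr).
\]
Each $A_r$ is smooth, has linear growth, and satisfies $\operatorname{div}(\gamma A_r)=0$. So every linear combination of these fields generates a flow that preserves $\gamma$ on $\R^{2d}$.

From now on $\omega\sim\gamma$, and $O(\cdot)$ for random vectors refers to the $L^2$ norm. A vector field acts on functions by directional differentiation.

\begin{lemma}\label{lem:deriv}
Let $k\ge1$ and $r,r',r_j\in[0,\eta]$. Let $\phi(\omega)$ be one of $G$, $Z$, $\Phi_{r'}(G)$, and let $B=\sum_jc_j(A_{r_j}-A_0)$. Then
\[
\norm{\partial_r^k\Phi_r}_{L^2}\le C_kd,\qquad\norm{A_r^k\phi}_{L^2}\le C_kd,\qquad\norm{B^k\phi}_{L^2}\le C_kd\Bigl(t\sum_j|c_j|\Bigr)^k.
\]
\end{lemma}

We prove this in Section~\ref{sec:deriv}. The power of $d$ does not grow with $k$, so interpolation of constant order on $[0,\eta]$ reaches any inverse polynomial accuracy.

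\begin{definition}
A \emph{formula} is a finite, possibly empty, sum
\[
E(\omega)=\sum_iw_i\,m_{r_i}\bigl(\lambda_iG+\lambda_i'Z+E_i(\omega)\bigr),
\]
where the $E_i$ are formulas of smaller depth. Each occurrence of some $m_r$ is a \emph{gate}. The displayed $w_i$ are the \emph{outer weights}, and the weights within the $E_i$ are the \emph{inner weights}. We always require $O(1)$ gates, coefficients $\lambda_i,\lambda_i'=O(1)$, and scalars that do not depend on $f$ or $y$. A formula \emph{has weight $\Lambda$} if all its weights are $O(\Lambda)$. A function of $\omega$ is \emph{$\Lambda$-representable} if, for every fixed $K$, it is within $O(n^{-K}b(y))$ of a formula of weight $\Lambda$.
\end{definition}

We apply these terms to $\R^{2d}$-valued functions componentwise. If $\Lambda t\le1$, a formula of weight $\Lambda$ is $O(\Lambda t)$-Lipschitz.

\begin{lemma}\label{lem:picard}
Let $\Lambda\ge1$ and $\Lambda t\le n^{-a/4}$. Suppose $O(1)$ random vectors $X_i$ satisfy
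\[
X_i=\ell_i(\omega)+\sum_jE_{ij}(X_j)+O(e).
\]
Here the $\ell_i$ are combinations of $G,Z$ with fixed $O(1)$ coefficients, and the $E_{ij}$ are formulas of weight $\Lambda$. Then for every fixed $K$, each $X_i-\ell_i$ is within $O(e+n^{-K}b(y))$ of a formula of weight $\Lambda$.
\end{lemma}
\begin{proof}
The map $(X_i)\mapsto(\ell_i+\sum_jE_{ij}(X_j))$ is $O(n^{-a/4})$-Lipschitz on $L^2$. So its fixed point is within $O(e)$ of $(X_i)$. Iterate it from $(\ell_i)$. Every iterate is $\ell_i$ plus a formula of weight $\Lambda$. By Lemma~\ref{lem:basic}(a), the first step has length $O(\Lambda b(y))=O(n^8b(y))$. Thus $\lceil4(K+8)/a\rceil$ iterations suffice.
\end{proof}

\begin{lemma}\label{lem:repr}
For $r\in[0,\eta]$, the functions $T_r(G)-G$ and $\Phi_r(G)$ are $1$-representable, and $A_r-A_0$ is $\eta^{-1}$-representable.
\end{lemma}
\begin{proof}
Let $(G^\tau,Z^\tau)$ be the flow of $A_r$ from $\omega$. Put $W_v^\tau=T_v(G^\tau)$ and $\ell^\tau=G\cos\tau+Z\sin\tau$. Variation of constants for the Hamiltonian flow, together with the equation for $T$, gives
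\[
W_v^\tau=\ell^\tau-\cos\tau\int_0^rm_u(W_u^0)\dd u-r\int_0^\tau\sin(\tau-u)\,m_r(W_r^u)\dd u+\int_v^rm_u(W_u^\tau)\dd u .
\]
Replace $u\mapsto m_u(W_u^\tau)=\Phi_u(G^\tau)$ and $u\mapsto m_r(W_r^u)=\Phi_r(G^u)$ by their interpolants at the nodes $j\eta/k$. Each $(G^\tau,Z^\tau)$ has law $\gamma$, so the error is $O(\eta^kd)$ by Lemma~\ref{lem:deriv}. Let $\tau$ range over the nodes, and $v$ over the nodes and $r$. This gives a system to which Lemma~\ref{lem:picard} applies with $\Lambda=1$.

The choice $\tau=0$, $v=r$ gives a formula for $T_r(G)-G$, and hence one for $\Phi_r=m_r(T_r)$. These cover the second component of $A_r-A_0$. The choice $v=0$ gives formulas for $G^\tau-\ell^\tau$ at the nodes. The derivative of $G^\tau-\ell^\tau$ at $\tau=0$ is $J_r^{-1}Z-Z$, the first component of $A_r-A_0$. Differentiating the interpolant recovers it with coefficients $O(1/\eta)$ and a further error $O(\eta^kd)$. Taking $k$ and the accuracy in Lemma~\ref{lem:picard} large enough finishes the proof.
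\end{proof}

Fix a formula $E$ of weight $1$ with
\begin{equation}\label{eq:E}
G+E(\omega)=T_\eta(G)+O(n^{-9}b(y)),\qquad\text{and put}\quad y'=y+\eta\sqrt t\,(G+E(\omega)).
\end{equation}
The mean of $g_{t'}(y')$ is close to $g_t(y)$, but its fluctuations are not Gaussian. The next lemma corrects them.

\begin{lemma}\label{lem:identity}
Let $s\le1$ satisfy $\zeta^3s\ge n^{-a/4}$, and let $\Lambda=1/(\zeta^3s\sqrt t)$, so that $\Lambda t\le n^{-a/4}$. There is a formula $E'$ with outer weights $O(\zeta)$ and inner weights $O(\Lambda)$ such that
\[
\WW\Bigl(g_{t'}(y')+t^{-1/2}E'(\omega)-\zeta sZ,\ N\bigl(g_t(y),\zeta^2s^2I\bigr)\Bigr)\le Cn^{-5}b(y).
\]
\end{lemma}
\begin{proof}
Choose $k$ with $\eta^k\le n^{-10}$, and let $r_j=j\eta/k$. Solve the Vandermonde system
\[
\sum_{j=1}^kc_jr_j^{i+1}=\frac{i+1}i\,\eta^i\qquad(1\le i\le k).
\]
By scaling, $c_j=O(1/\eta)$. So $B=\sum_jc_j(A_{r_j}-A_0)$ is $\eta^{-2}$-representable. Its second component is $\sum_jc_j(\int_0^{r_j}\Phi_v\dd v-r_j\Phi_{r_j})$. By the choice of the $c_j$, this equals $\Phi_0-\Phi_\eta$ whenever $r\mapsto\Phi_r$ is a polynomial of degree at most $k$. By Taylor's formula and Lemma~\ref{lem:deriv}, it equals $\Phi_0-\Phi_\eta(G)+O(n^{-9})$ in general.

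Let $\omega_u=(G_u,Z_u)$ be the flow of $B$ from $\omega$, and let $\theta=1/(\zeta s\sqrt t)$. Every $\omega_u$ has law $\gamma$. Integrating the second component over $[0,\theta]$ gives
\begin{equation}\label{eq:center}
\frac1\theta\int_0^\theta\Phi_\eta(G_u)\dd u-\frac Z\theta=\Phi_0-\frac{Z_\theta}\theta+O(n^{-9}).
\end{equation}
The vector $\Phi_0-Z_\theta/\theta$ is exactly Gaussian.

We interpolate on the longer interval $[0,U]$, where $U=\theta/\zeta=\zeta\Lambda\le n^8$, at the nodes $u_j=jU/k$. Since $Ut/\eta\le n^{-a/4}\le\eta$, Lemma~\ref{lem:deriv} gives
\[
\frac1\theta\int_0^\theta\Phi_\eta(G_u)\dd u=\Phi_\eta(G)+\sum_{j=0}^kw_j\Phi_\eta(G_{u_j})+O(n^{-9}),
\]
where $w_j=\frac1\theta\int_0^\theta(l_j(u)-l_j(0))\dd u=O(\zeta)$. In the same way,
\[
\omega_{u_i}=\omega+\sum_j\Bigl(\int_0^{u_i}l_j\Bigr)B(\omega_{u_j})+O(n^{-9}).
\]
In this last system, replace $B$ by a formula with error $O(n^{-17}b(y))$. The resulting weights are $O(U\eta^{-2})=O(\Lambda)$. By Lemma~\ref{lem:picard}, each $\omega_{u_j}-\omega$ is within $O(n^{-9}b(y))$ of a formula of weight $\Lambda$.

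By \eqref{eq:E}, $\Phi_\eta(G_{u_j})=m_\eta(G_{u_j}+E(\omega_{u_j}))+O(n^{-9}b(y))$. Substitute the formulas for $\omega_{u_j}$ on the right, and let $E'$ be the sum of the results with weights $w_j$. Also $\Phi_\eta(G)=\sqrt t\,g_{t'}(y')+O(n^{-9}b(y))$. Dividing \eqref{eq:center} by $\sqrt t\ge n^{-4}$ proves the lemma.
\end{proof}

\section{Removing the Smoothed Gradient Oracle}\label{sec:remove}

A \emph{circuit} is a straight-line program on vectors in $\R^d$. Each operation draws a fresh standard Gaussian, forms a linear combination of two earlier vectors, or applies $\nabla f$. The coefficients are scalars that do not depend on $f$. The \emph{size} of a circuit is its number of operations, and its \emph{seed} is the list of its Gaussian draws.

\begin{definition}
An \emph{$(s,e)$-simulator} consists of a number $\sigma\in[\eta/C,\eta]$ and circuits $S_t$ for $0<t\le n^{-a}$. Each $S_t$ is $C$-Lipschitz jointly in its input and its seed. For every $y$, if the input $x\sim N(y,\sigma^2tI)$ is independent of the seed, then
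\[
\WW\bigl(S_t(x),N(g_t(y),s^2I)\bigr)\le e\,b(y).
\]
\end{definition}

A simulator sees only a noisy version of $y$, which is what allows simulators to be composed. The constants may worsen each time a simulator is built from earlier ones. This will happen only $M_1M_2$ times. The goal of this section is the following.

\begin{theorem}\label{thm:sim}
There is a $(1,Cn^{-4})$-simulator whose circuits have size at most $2n^a$.
\end{theorem}

We first replace the gates of a formula by simulators. We call a scalar \emph{known} if it does not depend on $f$, on $y$ or on any randomness.

\begin{lemma}\label{lem:compile}
Suppose we have an $(s,e)$-simulator and an $(s',e')$-simulator of size at most $N$. Let $H$ be a formula with outer weights $O(\Lambda_0)$ and inner weights $O(\Lambda)$, where $\Lambda t\le1$ and $\Lambda\sqrt t\,s'\le\zeta$. Let $\sigma_1$ be a small enough constant multiple of $\eta$.

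Then there is a circuit $\widehat H$ of size $O(N)$ whose inputs are $V=y+\eta\sqrt tG$, $Z$, and $O(1)$ copies $y_i\sim N(y,\sigma_1^2tI)$ independent of each other and of $\omega$. It is $O(\Lambda_0\sqrt t)$-Lipschitz in its inputs and seed. Conditionally on $\omega$,
\[
\WW\bigl(\widehat H,N(H(\omega),vI)\bigr)\le C\Lambda_0\sqrt t\,(e+\Lambda te')\,(b(y)+\norm\omega)
\]
for a known $v\le C\Lambda_0^2ts^2$.
\end{lemma}
\begin{proof}
We use induction on the depth. Write $b_*=b(y)+\norm\omega$. The $i$th outer gate equals $\sqrt t\,g_{t_i}(p_i)$, where $t_i=(1-r_i^2)t\ge t/2$ and
\[
p_i=(1-\beta_i)y+\beta_iV+r_i\sqrt t\,(\lambda_i'Z+H_i),\qquad\beta_i=r_i\lambda_i/\eta=O(1).
\]
Lemma~\ref{lem:basic}(a) and induction give $\norm{H_i}\le C\Lambda\sqrt t\,b_*$ and $b(p_i)\le Cb_*$.

Apply the inductive hypothesis to $H_i$, with the second simulator in both roles. Form $\widehat p_i$ from $p_i$ by replacing $H_i$ with $\widehat H_i$ and $y$ with an unused copy $y_i$. Then $\widehat p_i$ is $O(1)$-Lipschitz. Given $\omega$, it is within $C\Lambda te'b_*$ of a Gaussian with mean $p_i$ and known variance at most $C(\sigma_1^2+\zeta^2)t$. By \eqref{eq:params} and the choice of $\sigma_1$, this variance is below the value $\sigma^2t_i$ that the first simulator expects. Add fresh noise to $\widehat p_i$ to make up the difference.

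Now $S_{t_i}(\widehat p_i)$ is within $C(e+\Lambda te')b_*$ of $N(g_{t_i}(p_i),s^2I)$. Put $\widehat H=\sqrt t\sum_iw_iS_{t_i}(\widehat p_i)$, using disjoint seeds and copies for different $i$. The terms are independent given $\omega$, so the claim holds with $v=ts^2\sum_iw_i^2$.
\end{proof}

\begin{lemma}\label{lem:improve}
Let $s\le1$ and $s'=\zeta^4s\ge n^{-a/4}$. Suppose we have an $(s,e)$-simulator and an $(s',e')$-simulator of size at most $N$. Then there is an $(s,e_+)$-simulator of size at most $\eta^{-3}N$, where
\[
e_+=C(\zeta^{1/2}e+n^{-a/4}e'+n^{-4}).
\]
\end{lemma}
\begin{proof}
Given $t$, let $t_j=(1-\eta^2)^jt$, and let $j_*$ be the first index with $t_{j_*}\le n^{-8}$. Then $j_*\le1+8\eta^{-2}\ln n$. By \eqref{eq:params},
\begin{equation}\label{eq:sums}
Cj_*\le\eta^{-3}\le\zeta^{-1/2},\qquad\sum_j\sqrt{t_j}\le2n^{-a/2}\eta^{-2}\le1.
\end{equation}
The circuit has $j_*$ stages. Stage $j$ maps $x_j$ to a pair $(x_{j+1},\Delta_j)$, and $x_0$ is the input.

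\textbf{One stage:} Let $p=O(1)$ bound the number of copies that Lemma~\ref{lem:compile} needs for $E$ and $E'$ together. Put $\sigma_0=\eta$ and $\sigma_2=\dots=\sigma_p=\sigma_1$. Define the new input noise level by $\sigma^{-2}=\sum_{i=0}^p\sigma_i^{-2}$. By Cauchy--Schwarz, $\Sigma=\operatorname{diag}(\sigma_i^2)-\sigma^2\mathbf 1\mathbf 1^\top$ is positive semidefinite.

The stage forms $(V,y_1,\dots,y_p)$ by adding $N(0,\Sigma\otimes t_jI)$ to $(x_j,\dots,x_j)$. If $x_j\sim N(y,\sigma^2t_jI)$, these vectors are independent, with mean $y$ and variances $\sigma_i^2t_j$. For the analysis only, define $G$ by $V=y+\eta\sqrt{t_j}G$.

The stage then draws $Z$ and computes $\widehat E$ and $\widehat E'$ at scale $t_j$, with disjoint seeds and copies. For $\widehat E$ it uses the second simulator throughout. For $\widehat E'$ it uses both, which is allowed because $\Lambda\sqrt{t_j}\,s'=\zeta$. It returns
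\[
x_{j+1}=V+\eta\sqrt{t_j}\,\widehat E+\text{fresh noise},\qquad\Delta_j=t_j^{-1/2}\widehat E'-\zeta sZ .
\]
The known variance of $\eta\sqrt{t_j}\widehat E$ is $O(\eta^2t_j^2)$, and the fresh noise raises it to $\sigma^2t_{j+1}$.

\textbf{The Lipschitz constant:} Let $O_j=\nabla f(x_{j_*})+\sum_{j\le i<j_*}\Delta_i$, viewed as a function of $x_j$ and the later seeds. As functions of $x_j$ and the seed of stage $j$, the increment $x_{j+1}-x_j$ is $C\sqrt{t_j}$-Lipschitz and $\Delta_j$ is $C\zeta$-Lipschitz. By \eqref{eq:sums}, the $O_j$ are $C$-Lipschitz uniformly in $j$.

\textbf{The error:} We prove by downward induction that for every $y$ and $x_j\sim N(y,\sigma^2t_jI)$,
\[
\WW\bigl(O_j,N(g_{t_j}(y),v_jI)\bigr)\le e_jb(y)
\]
with $v_j$ known. By Lemma~\ref{lem:basic}(a) we may take $v_{j_*}=0$ and $e_{j_*}=4n^{-4}$.

For $j<j_*$, condition on $\omega$ and write $b_*=b(y)+\norm\omega$. By Lemma~\ref{lem:compile}, $x_{j+1}$ is within $Ct_je'b_*$ of $N(y',\sigma^2t_{j+1}I)$. So $O_{j+1}$ is within $Ct_je'b_*+e_{j+1}b(y')$ of $N(g_{t_{j+1}}(y'),v_{j+1}I)$. The vector $\Delta_j$ is conditionally independent of $O_{j+1}$. It is within $C\zeta(e+n^{-a/4}e')b_*$ of a Gaussian with mean $t_j^{-1/2}E'-\zeta sZ$ and known variance $O(\zeta^2s^2)$.

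Now average over $\omega$, using the joint convexity of $\WW^2$, and apply Lemma~\ref{lem:identity}. We have $\norm{b(y')}_{L^2}\le(1+C\sqrt{t_j})b(y)$ and $t_j\le\zeta n^{-a/4}$. This gives the claim with $v_j\le v_{j+1}+C\zeta^2s^2$ and
\[
e_j\le(1+C\sqrt{t_j})e_{j+1}+C(\zeta e+\zeta n^{-a/4}e'+n^{-5}).
\]
By \eqref{eq:sums}, $e_0\le e_+$ and $v_0\le s^2$. The simulator outputs $O_0$ plus fresh noise of variance $s^2-v_0$. Its size is $O((j_*+1)N)$, which is at most $\eta^{-3}N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
By Lemma~\ref{lem:basic}(a), pure noise of variance $s^2$ is an $(s,2)$-simulator of size $2$. Let $s_i=\zeta^{4(M_1-i)}$, so that $s_0=n^{-a/4}$ and $s_{M_1}=1$. We build $(s_i,e^{(i)})$-simulators in turn, taking pure noise for $i=0$.

For $i\ge1$, start from pure noise and apply Lemma~\ref{lem:improve} $M_2$ times. Each time, use the simulator from level $i-1$ as the second one. This gives
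\[
e^{(i)}\le C(\zeta^{M_2/2}+n^{-a/4}e^{(i-1)}+n^{-4}).
\]
By \eqref{eq:params} and $aM_1/4\ge4$, we get $e^{(M_1)}\le Cn^{-4}$. The final size is at most $2\eta^{-3M_1M_2}=2n^a$.
\end{proof}

\section{Obtaining a Two-Sided R\'enyi Bound}\label{sec:renyi}

So far all errors have been measured in Wasserstein distance. The next lemma upgrades them, with no loss in the dimension. Its first step combines a Harnack inequality in the style of Wang~\cite{Wang97} with Fact~\ref{fact:conc}(a).

\begin{lemma}\label{lem:upgrade}
Let $X$ be an $\ell$-Lipschitz function of a standard Gaussian vector, and let $X'$ be a Gaussian of variance $v\le\ell^2$. Let $Z\sim\gamma$ be independent of both. If $q\ge2$ and $u\ge6q\ell^2$, then
\[
\DD_q(X+\sqrt uZ,\ X'+\sqrt uZ)\le\WW(X,X')^2/\ell^2 .
\]
\end{lemma}
\begin{proof}
Rescale so that $\ell=1$, and let $w=\WW(X,X')$. Let $\phi$ be bounded between positive constants, and put $\psi(x)=\frac12\ln\ex\phi(x+\sqrt2Z)^2$. A Gaussian change of mean and Cauchy--Schwarz give
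\[
\ln\ex\phi(x+\sqrt2Z)\le\inf_{x'}\bigl\{\psi(x')+\tfrac14\norm{x-x'}^2\bigr\}=\mathcal Q\mathcal Q\psi(x).
\]
For a $1$-Lipschitz map $S$ and any $\chi$, we have $(\mathcal Q\chi)\circ S\le\mathcal Q(\chi\circ S)$. So Fact~\ref{fact:conc}(a) holds with $X$ in place of $\gamma$. Applying it to $\mathcal Q\psi$, and then using an optimal coupling and Jensen's inequality, we get
\[
\ln\ex\phi(X+\sqrt2Z)\le\ex\,\mathcal Q\psi(X)\le\ex\psi(X')+\frac{w^2}2\le\frac12\ln\ex\phi(X'+\sqrt2Z)^2+\frac{w^2}2 .
\]
By duality, the density ratio $\rho$ of $X+\sqrt2Z$ to $X'+\sqrt2Z$ satisfies $\ln\norm\rho_2\le w^2/2$. It follows that $-\ln\norm\rho_{1/2}=D_{1/2}\le D_2\le w^2$.

The law of $X'+\sqrt2Z$ has log-Sobolev constant $v+2\le3$. Add further noise of variance $u-2$. In Lemma~\ref{lem:hyper}, this multiplies $p-1$ by $(v+u)/(v+2)\ge2q$. So the exponent $2$ rises above $q$, and the exponent $1/2$ falls to at most $1-q$. Now use \eqref{eq:norms}.
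\end{proof}

\begin{lemma}\label{lem:step}
Let $2\le q\le n^2$ and $n^{-8}\le t\le n^{-a}/q$. There is a circuit of size $O(n^a)$ whose output $\Xi$ on each input $y$ satisfies
\[
\DD_q(\Xi,\ \mu_\eta*\gamma)\le Cqn^{-8}b(y)^2 .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:compile} to the formula $E$ of \eqref{eq:E}, with the simulator of Theorem~\ref{thm:sim} in both roles. Since $y$ is given exactly, the circuit can draw $\omega$ and the copies $y_i$ itself. It outputs $\Xi=G+\widehat E+\sqrt{1-v}\,Z'$, where $v=O(t)$ is the known variance and $Z'$ is fresh.

Condition on $\omega$, and let $\ell^2=1/(12q)$. Then $G+\widehat E$ is a $C\sqrt t$-Lipschitz function of the remaining Gaussians. Since $qt\le n^{-a}$, this Lipschitz constant is at most $\ell$, and $v\le\ell^2$. The distance from $G+\widehat E$ to $N(T_\eta(G),vI)$ is at most
\[
w(\omega)=\norm{G+E(\omega)-T_\eta(G)}+Cn^{-4}(b(y)+\norm\omega).
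\]
As $1-v\ge1/2=6q\ell^2$, Lemma~\ref{lem:upgrade} gives $\DD_q(\Xi,N(T_\eta(G),I))\le12qw(\omega)^2$ conditionally on $\omega$.

Both $E$ and $T_\eta-\mathrm{id}$ are $O(t)$-Lipschitz. So $w$ is $\lambda$-Lipschitz with $\lambda=C(t+n^{-4})$, and $12q^2\lambda^2\le1/4$. Also $\ex w^2\le Cn^{-8}b(y)^2$. We compare the joint laws with $\omega$ and then discard $\omega$. By Fact~\ref{fact:conc}(b),
\[
(q-1)\,\DD_q(\Xi,\mu_\eta*\gamma)\le\ln\ex e^{12q^2w^2}\le24q^2\,\ex w^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By monotonicity we may assume $\alpha\ge2$. Let $q=4\alpha$ and $h=n^{-a}/(2q)$.

\textbf{The ideal chain:} As in~\cite{GYHLTC26}, the chain first mixes at a fixed noise level and then removes the noise. It starts from $Y_0\sim N(0,(\frac12+h)I)$. At position $y$ and level $t$, it draws $\Xi\sim\mu_\eta*\gamma$ and takes one of two kinds of step.
\begin{itemize}
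\item A \emph{mixing step} moves to $y+\eta\sqrt t\,\Xi$. In terms of the Brownian motion $(X_u)$, it samples $X_{t'}$ given $X_t=y$ and then adds noise of variance $t-t'=\eta^2t$. So it preserves $R_t$.
\item A \emph{descent step} moves to $y+\frac12\eta\sqrt t\,\Xi$ and lowers the level to $(t+t')/2$. It samples $X_{t'}$ given $X_t=y$, and then the midpoint of the Brownian bridge between them. So it carries $R_t$ to $R_{(t+t')/2}$.
\end{itemize}
The chain takes $N_1=\lceil4L\eta^{-2}h^{-1}\ln(qn^3)\rceil$ mixing steps at level $h$. It then takes descent steps until it reaches a level $t_*\le n^{-3}$. The total number of steps is
\[
N\le C\alpha Ln^a\eta^{-2}\ln n\le\alpha Ln^{2a}\le n^2.
\]

The algorithm is this chain with each $\Xi$ produced by Lemma~\ref{lem:step} at order $2q$. It is a circuit of size $O(Nn^a)=O(\alpha Ln^\nu)$, as claimed.

\textbf{The initial distribution:} For $X\sim\gamma$, smoothness and the log-Sobolev inequality give
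\[
f(0)-d-\tfrac d2\ln(2\pi)\le D_1(\gamma\|R)\le\tfrac L2\,\ex\norm{\nabla f(X)-X}^2\le L(\Gamma+4d).
\]
Also $f(x)\le f(0)+\Gamma/2+\norm x^2$. Therefore
\[
D_\infty(N(0,I/2)\|R)\le f(0)+\tfrac\Gamma2-\tfrac d2\ln\pi\le6L(d+\Gamma)\le6n .
\]
By post-processing, each ideal iterate $Y_i$ has density at most $e^{6n}$ with respect to $R_t$, where $t$ is its level. Lemma~\ref{lem:basic}(b) and Jensen's inequality then give
\begin{equation}\label{eq:moment}
\ln\ex e^{\beta b(Y_i)^2}\le84\beta n\qquad(0\le\beta\le1/12).
\end{equation}

\textbf{Convergence of the ideal chain:} The density ratio $\rho$ of $Y_0$ to $R_h$ is at most $e^{6n}$ and has mean $1$. So $|\ln\norm\rho_p|\le12n^{-2}$ for $p=1\pm n^{-3}$. The first half of a mixing step replaces $\rho$ by a conditional expectation. By Jensen's inequality, this moves each $\norm\rho_p$ toward $1$.

For the second half we use Lemma~\ref{lem:hyper} with $c=2L$. It preserves the bound on $|\ln\norm\rho_p|$ while multiplying $p-1$ by $1+\eta^2h/(2L)\ge e^{\eta^2h/(4L)}$. After $N_1$ steps we have $|p-1|\ge q$. By \eqref{eq:norms}, $\DD_q(Y_{N_1},R_h)\le24n^{-2}$. Post-processing by the descent steps gives
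\begin{equation}\label{eq:mix}
\DD_q(Y_N,R_{t_*})\le24n^{-2}.
\end{equation}
Since $qt_*\le1/12$, Lemma~\ref{lem:basic}(b) and (c) give
\begin{equation}\label{eq:bias}
\DD_q(R_{t_*},R)\le24t_*d\le24n^{-2}.
\end{equation}

\textbf{Comparing the two chains:} Let $\rho_i$ be the ratio of the implemented to the ideal transition density at step $i$, and let $p\in\{q,1-q\}$. All expectations here are under the ideal chain. By Lemma~\ref{lem:step},
\[
\psi_i:=\ln\ex[\rho_i^{2p}\mid Y_{i-1}]\le Cq^2n^{-8}b(Y_{i-1})^2\le Cn^{-6}b(Y_{i-1})^2 .
\]
The product $\prod_i\rho_i^{2p}e^{-\psi_i}$ has mean $1$. So Cauchy--Schwarz, Jensen's inequality and \eqref{eq:moment} give
\[
\Bigl(\ex\prod_i\rho_i^p\Bigr)^2\le\ex e^{\sum_i\psi_i}\le\max_i\ex e^{N\psi_i}\le e^{Cn^{-3}} .
\]
This bounds both divergences between the path laws. By post-processing, $\DD_q(P,Y_N)\le Cn^{-3}$.

Combine this with \eqref{eq:mix} and \eqref{eq:bias}, using the last inequality of Fact~\ref{fact:renyi} twice. Since $q=4\alpha$, we obtain $\DD_\alpha(P,R)\le Cn^{-2}\le1/n\le\eps$.
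\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We return to the original scaling, in which $f$ is $L$-smooth.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f_\emptyset(x)=\frac34\norm x^2$ and $\beta=\min\{L/4,N\}$. For large $T$, divide $[T,2T]$ into $2N$ cells of width $w=T/(2N)$. For a set $S$ of $N$ cells, define $\phi_S$ by $\phi_S(0)=0$ and
\[
\phi_S'(x)=\frac{\beta w}\pi\sin^2\frac{\pi(x-T)}w\quad\text{on the cells of }S,\qquad\phi_S'(x)=0\quad\text{elsewhere}.
\]
Then $\phi_S$ is $C^2$ with $|\phi_S''|\le\beta$. On $[2T,\infty)$ it equals $H=\beta T^2/(8\pi N)$. Let $f_S(x)=f_\emptyset(x)+\phi_S(x_1)$. Write $R_S$ and $P_S$ for the corresponding target and output laws.

\textbf{The instances are admissible:} Each $f_S$ has its minimum at $0$, and it is $L$-smooth because $\frac32+\frac L4\le L$. By tensorization, it suffices to check the log-Sobolev inequality for the first coordinate. Its potential is $V(x)=\frac34x^2+\phi_S(x)$.

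Since $\beta\le N$, we have $V'(x)/(\frac32x)\in[1,\kappa]$ with $\kappa=1+\frac1{3\pi}$. Define an increasing map $z$ by $\frac34z(x)^2=V(x)$. Then $z(x)/x\in[1,\sqrt\kappa]$, so $z'\in[\kappa^{-1/2},\kappa]$. The image of $e^{-V}$ under $z$ has density proportional to $e^{-3z^2/4}/z'$. By the Holley--Stroock perturbation lemma, it has log-Sobolev constant $\frac23\kappa^{3/2}$. The inverse of $z$ is $\sqrt\kappa$-Lipschitz, so $e^{-V}$ has constant $\frac23\kappa^{5/2}<1$.

\textbf{The algorithm can miss every bump:} Let $A=\{x_1\ge2T\}$ and $p=R_\emptyset(A)$, so that $\ln(1/p)=(3+o(1))T^2$. By Fact~\ref{fact:renyi} and $D_\alpha(R_\emptyset\|P_\emptyset)\le\eps$,
\[
P_\emptyset(A)\ge e^{-\eps}p^{\alpha/(\alpha-1)}.
\]
Fix the algorithm's randomness and run it on $f_\emptyset$. At least $N$ cells have no first coordinate of a query in their interior. If $S$ consists of such cells, the run on $f_S$ is identical. So $\sum_SP_S(A)\ge P_\emptyset(A)$, and some $S$ satisfies $P_S(A)\ge4^{-N}P_\emptyset(A)$.

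Since $\phi_S$ vanishes on $(-\infty,0]$, the normalizing constant of $f_S$ is at least half that of $f_\emptyset$. Hence $R_S(A)\le2e^{-H}p$. Using $D_\alpha(P_S\|R_S)\le\eps$, we get
\[
4^{-N}e^{-\eps}p^{\alpha/(\alpha-1)}\le P_S(A)\le\bigl(2e^{\eps-H}p\bigr)^{(\alpha-1)/\alpha}.
\]
Take logarithms, divide by $T^2$, and let $T\to\infty$. For $\alpha\ge200$ this gives
\[
\frac\beta N\le24\pi\left(\frac{\alpha^2}{(\alpha-1)^2}-1\right)\le\frac{160}\alpha<1 .
\]
So $\beta=L/4$ and $N\ge\alpha L/640$. For the second statement, use the construction with $L=2$. All Hessians then lie between $I$ and $2I$.
\end{proof}

\section{Proofs of Derivative Bounds}\label{sec:deriv}

It remains to prove Lemma~\ref{lem:deriv}. All tensor indices below range over $[d]$ or $[2d]$. Given a tensor $T$ of order at least $2$, split its indices into two nonempty groups and view it as a matrix. Let $\norm T_*$ be the largest operator norm over all such splits. Splitting off a single index shows that $\norm T_{\mathrm{HS}}\le\sqrt{2d}\,\norm T_*$.

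Write $S\cdot T$ for any contraction of one index of $S$ with one index of $T$. Then
\begin{equation}\label{eq:product}
\norm{S\cdot T}_*\le\norm S_*\norm T_* .
\end{equation}
To see this, split the free indices into inputs and outputs. Each factor has a free index, so after possibly exchanging the factors, $S$ has an input and $T$ has an output. Treat the contracted index as an output of $S$ and an input of $T$. The matrix of $S\cdot T$ is then $(T\otimes I)(S\otimes I)$.

Our tensor fields depend on $d,f,y,t,r$, and all constants are uniform in these. We call a field \emph{bounded} if $\norm{\nabla^jT}_*\le C_j$ everywhere, for each $j\ge0$. We call it \emph{tame} if
\[
\bigl(\ex_\gamma\norm{\nabla^jT}_*^p\bigr)^{1/p}\le C_{j,p,c}\,d^c\qquad\text{for all }j\ge0,\ p\ge1,\ c>0 .
\]
Bounded fields are tame. By \eqref{eq:product} and H\"older's inequality, both classes are closed under sums, permutations of indices, gradients and products $S\cdot T$.

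Let $\delta_i=x_i-\partial_i$ be the adjoint of $\partial_i$ in $L^2(\gamma)$. We write $\delta T=\sum_i\delta_iT_{i\cdots}$ for the Gaussian divergence of $T$ in one chosen index.

\subsection{Two Tensor Estimates}

\begin{lemma}\label{lem:cumulant}
For $k\ge2$ and $u\in[1/2,1]$, we have $\norm{\nabla^kF_u}_*\le C_kt$ everywhere.
\end{lemma}
\begin{proof}
Let $X$ have density proportional to $e^{-F_0(\cdot)-\norm{\cdot-x}^2/2u}$. Its Poincar\'e constant is at most $2$. We have $\nabla F_u(x)=\ex\nabla F_0(X)$, and changing $x$ tilts the law of $X$ exponentially. So $\nabla^kF_u(x)$ is $u^{1-k}$ times the joint cumulant of $\nabla F_0(X),X,\dots,X$. Since $\nabla F_0$ is $t$-Lipschitz, it suffices to bound the joint cumulant of $1$-Lipschitz maps $\phi_1(X),\dots,\phi_k(X)$ by $C_k$.

Let $\Psi(z)=\ln\ex\exp\sum_i\langle z_i,\phi_i(X)\rangle$. For $A\subseteq[k]$, define the Wick product $\Pi_A$ by differentiating $\exp(\sum_i\langle z_i,\phi_i(X)\rangle-\Psi(z))$ at $z=0$, once in each $z_i$ with $i\in A$. For nonempty $A$ we have $\ex\Pi_A=0$ and $\nabla_X\Pi_A=\sum_{i\in A}\nabla\phi_i\otimes\Pi_{A\setminus\{i\}}$. For a fixed tensor $S$, the Poincar\'e inequality and induction on $|A|$, applied to the slices of $S$, give
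\[
\norm{\langle S,\Pi_A\rangle}_{L^2}\le C_k\norm S_{\mathrm{HS}} .
\]
Hence for every split $(A,A^c)$, the matrix $\ex[\Pi_A\otimes\Pi_{A^c}]$ has operator norm at most $C_k$.

This matrix is the mixed derivative at $0$ of $\exp(\Psi(z)-\Psi(z_A)-\Psi(z_{A^c}))$, where $z_A$ is $z$ with the other blocks set to zero. It is therefore a sum of tensor products of cumulants, over the partitions of $[k]$ in which every block meets both $A$ and $A^c$. Terms with two or more blocks have bounded operator norm by induction on $k$. The remaining term is the full cumulant.
\end{proof}

\begin{lemma}\label{lem:div}
Let $T$ be tame. If its order is at least $3$, then $\delta T$ is tame. If its order is $2$, then $\nabla\delta T$ is tame and $\norm{\delta T}_{L^2}\le Cd$.
\end{lemma}
\begin{proof}
We have $\partial_i\delta_j=\delta_j\partial_i+\mathbf 1_{i=j}$. So $\nabla^j\delta T$ is $\delta\nabla^jT$ plus $j$ permuted copies of $\nabla^{j-1}T$. For both tameness claims it thus suffices to bound the moments of $\norm{\delta T}_*$ when $T$ has order at least $3$.

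Fix a split of $\delta T$ and let $M$ be its matrix. Then $\norm M^{2p}\le\operatorname{tr}(MM^\top)^p$, which is a contraction of $2p$ copies of $\delta T$ arranged in a cycle. Take expectations and remove the divergences one at a time by integration by parts. Each one becomes a derivative on a different factor. If that factor still carries a divergence, we commute the derivative past it. This creates an extra term in which the two divergence indices are contracted with each other.

We end with $C_p$ terms, each a complete contraction of $2p$ tensors $\nabla^{j_i}T$ with $j_i\le2p$. In every term, consecutive factors share an index and no factor is contracted with itself.

Evaluate such a term in the order $1,\dots,2p$. View the first and last factors as vectors, with their Hilbert--Schmidt norms. Every other factor acts as a matrix from the indices it shares with earlier factors to those it shares with later ones. Both groups are nonempty. So the term is at most $2d\prod_i\norm{\nabla^{j_i}T}_*$ in absolute value. By H\"older's inequality,
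\[
\bigl(\ex\norm M^{2p}\bigr)^{1/2p}\le C_p\,d^{1/2p}\max_{j\le2p}\bigl(\ex\norm{\nabla^jT}_*^{2p}\bigr)^{1/2p}.
\]
Since $p$ can be arbitrarily large, tameness follows. Finally, $\delta T$ has mean zero. So for order $2$, the Gaussian Poincar\'e inequality gives $\ex\norm{\delta T}^2\le2d\,\ex\norm{\nabla\delta T}_*^2\le Cd^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:deriv}}

\begin{proof}
Write $J=J_r$ and $H_k(G)=(\nabla^kF_{1-r^2})(rT_r(G))$, so that $H_1=\Phi_r$. Then
\begin{equation}\label{eq:J}
\partial_rJ=-rH_2J,\qquad\partial_rJ^{-1}=rJ^{-1}H_2,\qquad\nabla H_k=rH_{k+1}\cdot J .
\end{equation}
Differentiate the first equation $j$ times in $G$. The right side becomes $-rH_2\cdot\nabla^jJ$ plus products of one $H_k$, $k\ge3$, with derivatives of $J$ of order less than $j$. By Lemma~\ref{lem:cumulant}, \eqref{eq:product}, Gr\"onwall's inequality and induction on $j$, the field $(J-I)/t$ is bounded. So is $H_k$ for $k\ge2$. Since $\norm{J-I}\le1/2$, the rule for differentiating an inverse shows that $J^{-1}$ is bounded. Hence so is $(J^{-1}-I)/t$.

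The map $T_r$ carries $\gamma$ to $\mu_r$, and $-\nabla\ln\mu_r(w)=w+rm_r(w)$. So for every smooth vector field $v$,
\begin{equation}\label{eq:pullback}
\bigl(\langle v,w+rm_r\rangle-\operatorname{div}v\bigr)\circ T_r=\delta\bigl(J^{-1}(v\circ T_r)\bigr).
\end{equation}
Indeed, for a test function $\chi$, the inner product of either side with $\chi\circ T_r$ in $L^2(\gamma)$ is $\ex_{\mu_r}\langle v,\nabla\chi\rangle$.

\textbf{Derivatives along the flows:} Applying \eqref{eq:pullback} to constant fields shows that, on $\R^{2d}$,
\[
A_r\phi=\delta(\Omega_r\nabla\phi),\qquad\Omega_r=\begin{pmatrix}0&-J^{-1}\\(J^{-1})^\top&0\end{pmatrix}.
\]
The same formula holds for $B/(t\sum_j|c_j|)$, with the matrix $\sum_jc_j(\Omega_{r_j}-\Omega_0)/(t\sum_j|c_j|)$. Both matrix fields are bounded. Let $\Omega$ be either one, and let $\phi$ be vector-valued with $\nabla\phi$ tame. By Lemma~\ref{lem:div}, $\delta(\Omega\nabla\phi)$ has $L^2$ norm at most $Cd$, and its gradient is again tame. The gradients of $G$, $Z$ and $\Phi_{r'}(G)$ are bounded. Induction on $k$ gives the second and third bounds of the lemma.

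\textbf{Derivatives in $r$:} Write $F=F_{1-r^2}$, with derivatives evaluated at $rT_r$. The heat equation and $\partial_r(rT_r)=T_r-r\nabla F$ give
\[
\partial_rH_k=-r\Delta\nabla^kF+r\nabla^k\norm{\nabla F}^2+\nabla^{k+1}F\cdot(T_r-r\nabla F).
\]
By the product rule, $\nabla^k\norm{\nabla F}^2=2\nabla^{k+1}F\cdot\nabla F+Q_k$. Here $Q_k$ is a sum of permuted products $H_i\cdot H_j$ with $i,j\ge2$, and $Q_1=0$. Applying \eqref{eq:pullback} to $v(w)=\nabla^{k+1}F(rw)$ gives
\begin{equation}\label{eq:H}
\partial_rH_k=\delta(J^{-1}\cdot H_{k+1})+rQ_k .
\end{equation}

Consider the finite expressions built from $J$, $J^{-1}$ and the $H_k$ with $k\ge2$. We allow sums, multiplication by polynomials in $r$, permutations, products $S\cdot T$, and divergences of tensors of order at least $3$. Each such expression is tame by Lemma~\ref{lem:div}. The operator $\partial_r$ commutes with $\delta$, so by \eqref{eq:J} and \eqref{eq:H} this class is closed under $\partial_r$. Finally, \eqref{eq:H} with $k=1$ gives
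\[
\partial_r^k\Phi_r=\delta\bigl(\partial_r^{k-1}(J^{-1}H_2)\bigr).
\]
This is the divergence of a tame matrix, so Lemma~\ref{lem:div} gives the first bound.
\end{proof}

\section{Discussion and Open Questions}\label{sec:discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to a subpolynomial factor under a log-Sobolev inequality, and also for strongly convex $f$ when $L$ is fixed. They leave the joint dependence on $\alpha$ and $L$ open in the strongly convex case, since our hard instances are not convex for large $L$. Can convexity replace the product $\alpha L$ by a sum, or replace $L$ by $\sqrt L$?

Our dependence on $1/\eps$ is subpolynomial but not polylogarithmic. If one needs only $D_\alpha(P\|R)$ for strongly convex $f$ and accepts a random running time, the bound of~\cite{CCRZ26} is smaller when $L$ exceeds $d$ or when $\eps$ is extremely small. The constant $C_\nu$ is very large, so the algorithm is not a practical replacement for Langevin dynamics in its present form.

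Finally, the lower bound uses both directions of \eqref{eq:goal}, the fixed budget, and the absence of function values. It would be interesting to know how the dependence on $\alpha$ changes when any one of these is relaxed.

\begin{thebibliography}{99}\small
\bibitem{AMS94} S. Aida, T. Masuda and I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. \emph{J. Funct. Anal.} 126, 1994.
\bibitem{AC24} J. M. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. arXiv:2302.10249.
\bibitem{AR23} J. Awan and V. Rao. Privacy-aware rejection sampling. arXiv:2108.00965.
\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BG99} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
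\bibitem{Bor82} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{CCLZ26} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
\bibitem{CCRZ26} F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
\bibitem{CCSW22} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT 2022.
\bibitem{CELSZ22} S. Chewi, M. A. Erdogdu, M. Li, R. Shen and M. S. Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. COLT 2022.
\bibitem{vEH14} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{GT20} A. Ganesh and K. Talwar. Faster differentially private samplers via R\'enyi divergence analysis of discretized Langevin MCMC. arXiv:2010.14658.
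\bibitem{GLL22} S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. arXiv:2203.00263.
\bibitem{GYHLTC26} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
\bibitem{KV25} Y. Kook and S. S. Vempala. Zeroth-order logconcave sampling. arXiv:2507.18021.
\bibitem{LST21} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.
\bibitem{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{MASN16} K. Minami, H. Arai, I. Sato and H. Nakagawa. Differential privacy without sensitivity. NeurIPS 2016.
\bibitem{Mir17} I. Mironov. R\'enyi differential privacy. CSF 2017.
\bibitem{MOS13} E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{OAI26} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, September 2026.
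\bibitem{Wang97} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\bibitem{ZS26} H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
\bibitem{ZW26} Z. Zou and M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448.
\end{thebibliography}

\end{document}
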